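# The Price of Curvature-Free Variance Reduction on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roychowdhury's Riemannian stochastic L-BFGS method is analyzed from convexity of the summands and spectral bounds on the preconditioner, with no condition on curvature. We determine, up to logarithms, the best complexity these hypotheses allow. For $N$ summands and condition number $\kappa$ it is $N+\kappa\sqrt N$. The upper bound holds even when the preconditioner is built from the current minibatch. The lower bound holds even without preconditioning, on a three-dimensional Hadamard manifold where the transported snapshot gradient carries the iterates past the minimizer in every epoch. Under a curvature bound with the usual constant $\zeta$, the complexity of Riemannian SVRG with convex summands is $N+\kappa\min\{\zeta,\sqrt N\}$, again up to logarithms. Both upper bounds rest on an extension of the Johnson–Zhang variance inequality to all complete manifolds.

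## 1 Introduction

In Euclidean space, SVRG minimizes a strongly convex average of $N$ smooth convex functions with $O((N+\kappa)\log(1/\epsilon))$ gradient evaluations [1]. The proof bounds the variance of the gradient estimate by the objective gap. Zhang, Reddi and Sra [2] brought the method to manifolds, but reported that they could not carry this bound over. They obtained the complexities $N+\zeta\kappa^2$ and $N+\zeta^{1/2}N^{2/3}\kappa$, where $\zeta$ grows with negative curvature and we omit the factor $\log(1/\epsilon)$. Han and Gao [3] removed $\zeta$ from the second bound, and the loopless variant in [4] matches the first. Recursive estimators [5] form a different family, for which $N+\kappa\sqrt N$ is known [4, 6]. None of the quoted bounds uses convexity of the individual summands.

The SVRG estimate has also been combined with L-BFGS, in Euclidean space [7, 8] and on manifolds [9, 10]. The version of Roychowdhury [9] stands out in two ways. Its strongly convex analysis assumes nothing about curvature, and it uses one minibatch for both the gradient estimate and the correction pair.

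Its guarantee is narrow, however. Proposition 1 of [9] gives a contraction only when a certain constant $p$ is below one. Minimizing over the stepsize gives $p\ge\kappa-1/(4\kappa)$, so this requires $\kappa<1.21$. The proof also treats the preconditioner as independent of the minibatch.

This leaves a natural question: *what is the best guarantee available under exactly these hypotheses, and does leaving out curvature cost anything?* It costs nothing for gradient descent. The oracle lower bounds in [11, 12] show that negative curvature obstructs acceleration, but they do not exclude the rate $N+\kappa$.

**Contributions:**

**1.** We prove the Johnson–Zhang inequality on every complete manifold, with an extra factor $\log(1+2\kappa)$ and no curvature term.

**2.** We prove a curvature-free rate $\tilde O(N+\kappa\sqrt N)$ for every $\kappa$ and all preconditioners of bounded condition number, including those that depend on the current minibatch. For SVRG under a curvature bound we prove $\tilde O(N+\zeta\kappa)$.

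**3.** We prove matching lower bounds, up to logarithms, over all stepsizes, minibatch sizes and epoch lengths. Every summand of the hard instance is globally smooth and geodesically convex. At $N=\kappa$, leaving out curvature raises the complexity from $\kappa$ to $\kappa^{3/2}$.

## 2 Preliminaries

### 2.1 Riemannian geometry

Let $\mathcal M$ be a Hadamard manifold, meaning complete, simply connected and nonpositively curved. We write $d$ for the distance and $\Pi_y^x$ for parallel transport along the geodesic from $y$ to $x$. Projection onto a closed convex set is nonexpansive.

If the sectional curvature is at least $-k^2$, the trigonometric bound of Zhang and Sra [13], together with $t\coth t\le1+t$, gives
$$d(\mathrm{Exp}_x v,u)^2\le d(x,u)^2-2\langle v,\mathrm{Exp}_x^{-1}u\rangle+(1+k\,d(x,u))\|v\|^2. \tag{1}$$

### 2.2 Convexity and Lipschitz smoothness on manifolds

A $C^2$ function $f$ is convex and $L$-smooth if $0\preceq\nabla^2f\preceq LI$, and $S$-strongly convex if $\nabla^2f\succeq SI$. If it has both properties, with minimizer $x^*$, then the gap $\Delta(x)=f(x)-f(x^*)$ satisfies
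$$\tfrac S2\,d(x,x^*)^2\le\Delta(x),\qquad 2S\Delta(x)\le\|\nabla f(x)\|^2\le2L\Delta(x). \tag{2}$$
We set $\kappa=L/S$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 3 Stochastic variance reduction without curvature conditions

### 3.1 The Algorithm

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ with $N\ge2$. Fix a stepsize $\eta$, a minibatch size $b$ and an epoch length $m$.

Epoch $j$ starts at the snapshot $x_0=x^j$ and computes $\nabla f(x_0)$. For $t=0,\dots,m-1$ it draws a minibatch $I_t$ of $b$ independent uniform indices, with average $f_{I_t}$, and sets
$$\nu_t=\nabla f_{I_t}(x_t)-\Pi_{x_0}^{x_t}\big(\nabla f_{I_t}(x_0)-\nabla f(x_0)\big),\qquad x_{t+1}=\mathrm{Exp}_{x_t}(-\eta H_t\nu_t). \tag{3}$$
The next snapshot is $x^{j+1}=x_m$. Running $J$ epochs costs $J(N+2bm)$ gradient evaluations.

In [9], $H_t$ is the L-BFGS operator. The choice $H_t=I$ is Riemannian SVRG [2].

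### 3.2 Analysis of convergence

**Assumption 1.** Each $f_i$ is $C^2$, convex and $L$-smooth, and $f$ is $S$-strongly convex.

**Assumption 2.** The operators $H_t$ are self-adjoint and satisfy $\gamma I\preceq H_t\preceq\Gamma I$ with $\gamma>0$. They may depend on the past and on $I_t$. We set $\chi=\Gamma/\gamma$.

These spectral bounds are the only property of L-BFGS used in the convergence proof of [9]. All our proofs are in the appendices.

#### 3.2.1 Variance bounds

Define
$$V(x,y)=\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\Pi_y^x\nabla f_i(y)\|^2.$$
Given the past, $\nu_t$ has mean $\nabla f(x_t)$ and variance at most $V(x_t,x_0)/b$.

**Lemma 1.** *Under Assumption 1, for all $x,y\in\mathcal M$ and $\alpha>0$,*

*(a)* $\;V(x,y)\le L\log(1+1/\alpha)\,\big[f(y)-f(x)-\langle\nabla f(x),\mathrm{Exp}_x^{-1}y\rangle+\alpha L\,d(x,y)^2\big]$;

*(b)* $\;V(x,y)\le4L\log(1+2\kappa)\,[\Delta(x)+\Delta(y)]$.

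The Euclidean proof compares both gradients with the gradient at $x^*$, which on a manifold means transporting around a triangle. Our proof stays on the geodesic from $y$ to $x$.

#### 3.2.2 Convergence results for strongly convex functions

**Proposition 1.** *Let Assumptions 1 and 2 hold. Suppose that $\eta\Gamma L\le\frac12$, put $T=\eta\Gamma Lm$, and suppose that $b\ge5\sqrt\chi\,T\log(1+4T)$. Then*
$$\mathbb E\Delta(x^{j+1})\le\Big(1-\frac{T}{2(T+\chi\kappa)}\Big)\mathbb E\Delta(x^j).$$
*With $\eta=1/(2\Gamma L)$, $m=\lceil\sqrt{N/\log N}\rceil$ and the smallest such $b$, reducing the expected gap by a factor $\epsilon\le\frac12$ costs*
$$O\Big(\sqrt\chi\,\big(N+\chi\kappa\sqrt{N\log N}\big)\log\frac1\epsilon\Big).$$

The proofs of Lemma 1 and Proposition 1 do not use the sign of the curvature. They hold on any complete manifold, with transport along a minimizing geodesic.

To measure the effect of curvature, suppose that the sectional curvature is at least $-k^2$. Suppose also that we are given a closed convex set $U$ containing $x^0$ and $x^*$, with $1+k\operatorname{diam}U\le\zeta$. Let $\mathcal C(N,\kappa,\zeta)$ be the class of such problems satisfying Assumption 1, for given $L$ and $S$. The value $\zeta=\infty$ imposes no restriction.

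The *projected* method projects each new iterate onto $U$. It coincides with (3) whenever the iterates remain in $U$.

**Proposition 2.** *On $\mathcal C(N,\kappa,\zeta)$ with $\zeta<\infty$, run the projected method with $H_t=I$, $b=1$ and $\eta=4/(Sm)$, where*
$$m\ge100\,\zeta\kappa\log(1+2\kappa)(2+\log m).$$
*Then $\mathbb E\Delta(x^{j+1})\le\frac12\mathbb E\Delta(x^j)$.*

#### 3.2.3 Lower bounds

Our main result shows that the parameters cannot be made much more aggressive.

**Proposition 3.** *There is an absolute constant $\tau_0$ with the following property. Let $H_t=I$ and $\eta L\le2$, and suppose that*
$$\tau:=\frac{\eta L}{b}\min\{\eta Lm,\ \kappa,\ \zeta\}\ge\tau_0.$$
*Put $\lambda=\tau^{1/9}$. Then $\mathcal C(N,\kappa,\zeta)$ contains a problem on a three-dimensional manifold with curvature in $[-1,0]$ such that, with probability at least $1-8e^{-\lambda}$,*
$$\Delta(x^j)>\tfrac1{10}\Delta(x^0)\qquad\text{for every }j\text{ with }jm\le e^{\lambda}.$$
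*This holds with or without projection.*

For example, the Euclidean tuning $b=1$, $\eta\asymp1/L$, $m\asymp\kappa$ can stall for $\exp(c\kappa^{1/9})$ iterations.

Let $Q(N,\kappa,\zeta,\epsilon)$ be the least cost at which Riemannian SVRG achieves $\Delta(x^J)\le\epsilon\Delta(x^0)$ with probability at least $3/4$ on every problem in $\mathcal C(N,\kappa,\zeta)$. The minimum is over $\eta,b,m,J$ and the choice of whether to project.

**Proposition 4.** *For $N\ge2$, $\kappa\ge4$, $1\le\zeta\le\infty$ and $0<\epsilon\le1/10$,*
$$c\Big(N+\frac{\kappa\min\{\zeta,\sqrt N\}}{\log^9(\kappa N)}\Big)\le Q\le C\Big(N+\kappa\min\{\zeta,\sqrt N\}\log^2(\kappa N)\Big)\log\frac1\epsilon.$$
*If $N\le\kappa^2$ and $\epsilon\ge e^{-\kappa}$, the second term of the lower bound can be multiplied by $\log(1/\epsilon)$.*

Assumption 2 allows $H_t=\gamma I$, so the lower bound applies to every guarantee derived from Assumptions 1 and 2. Together with Proposition 1, this answers the question. For fixed $\chi$ and with no curvature condition, the complexity of (3) is $N+\kappa\sqrt N$ up to logarithms.

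## 4 Examples

### 4.1 How the transported gradient overshoots

The manifold of Proposition 3 has coordinates $(x,y,z)$, and the minimizer is the origin. For $x<0$, the $y$-direction is flat and the $(x,z)$-surface is negatively curved. For $x>0$, the roles of $y$ and $z$ are exchanged. The gradients of the summands disagree substantially only in the locally flat direction, which is what allows each summand to be convex.

A snapshot far to the left produces noise in the $y$-direction. The iterate moves toward the origin, where the summands nearly agree, but the transported noise stays with it. Once the iterate crosses $x=0$, that noise points in a curved direction. Steps of either sign in this direction increase $x$, and this effect outweighs the gradient.

The epoch therefore ends far to the right. The new snapshot produces noise in the $z$-direction, and the process repeats in reverse.

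### 4.2 Sharing the minibatch

The dependence of $H_t$ on $I_t$ cannot be ignored. On the real line, take $f_i=a_ix^2/2$ with $(a_1,a_2)=(1,9)$, and $b=1$. Form a correction pair at every step from the previous displacement and the current minibatch, as in Option 1 of [9].

As long as the displacements are nonzero, the secant equation gives $H_t=1/a_{I_t}$. Hence
$$x_{t+1}-x_0=(1-\eta)(x_t-x_0)-\frac{5\eta}{a_{I_t}}x_0,\qquad \mathbb E[x_m\mid x_0]=\Big(1-\tfrac{25}{9}\big(1-(1-\eta)^m\big)\Big)x_0.$$
For every $\eta\in(0,1)$ and $m\ge2/\eta$, the multiplier is below $-1.4$. With long epochs, the mean square therefore diverges however small the stepsize is. Proposition 1 avoids this by tying the epoch length to the minibatch size.

## 5 Conclusion

The scheme of [9] converges linearly without curvature conditions for every condition number, provided its preconditioners satisfy the spectral bounds. The price of omitting curvature is to replace $\kappa$ by $\kappa\sqrt N$ in the Euclidean complexity.

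We have not optimized the logarithms. The lower bound concerns the estimator (3), with constant parameters and last-iterate snapshots, and it is not an oracle lower bound. It uses a scalar preconditioner, so it leaves open whether properties of L-BFGS beyond its spectral bounds could help.

## References

[1] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[2] H. Zhang, S. J. Reddi and S. Sra. Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. *NIPS*, 2016.

[3] A. Han and J. Gao. Variance reduction for Riemannian non-convex optimization with batch size adaptation. arXiv:2007.01494.

[4] Y. Demidovich, G. Malinovsky and P. Richtárik. Streamlining in the Riemannian realm: Efficient Riemannian optimization with loopless variance reduction. arXiv:2403.06677.

[5] H. Kasai, H. Sato and B. Mishra. Riemannian stochastic recursive gradient algorithm. *ICML*, 2018.

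[6] J. Zhang, H. Zhang and S. Sra. R-SPIDER: A fast Riemannian stochastic optimization algorithm with curvature independent rate. arXiv:1811.04194.

[7] P. Moritz, R. Nishihara and M. I. Jordan. A linearly-convergent stochastic L-BFGS algorithm. *AISTATS*, 2016.

[8] R. Zhao, W. B. Haskell and V. Y. F. Tan. Stochastic L-BFGS: Improved convergence rates and practical acceleration strategies. arXiv:1704.00116.

[9] A. Roychowdhury. Accelerated stochastic quasi-Newton optimization on Riemannian manifolds. arXiv:1704.01700.

[10] H. Kasai, H. Sato and B. Mishra. Riemannian stochastic quasi-Newton algorithm with variance reduction and its convergence analysis. arXiv:1703.04890.

[11] L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.

[12] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.

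[13] H. Zhang and S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.

[14] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

## 6 Appendices

### 6.1 Analysis of convergence

**Proof of Lemma 1.** Let $\mathbf c:[0,1]\to\mathcal M$ be the geodesic from $y$ to $x$, and put $\varphi_i=f_i\circ\mathbf c$ and $\varphi=f\circ\mathbf c$. An operator $0\preceq A\preceq LI$ satisfies the co-coercivity inequality $\|Av\|^2\le L\langle v,Av\rangle$. Therefore
$$\|\nabla f_i(x)-\Pi_y^x\nabla f_i(y)\|\le\int_0^1\|\nabla^2f_i\,\dot{\mathbf c}\|\,du\le\int_0^1\sqrt{L\varphi_i''}\,du.$$
For any positive weight $\omega$, Cauchy–Schwarz and averaging over $i$ give
$$V(x,y)\le L\int_0^1\frac{du}{\omega}\int_0^1\omega\,\varphi''\,du.$$

For (a), take $\omega=u+\alpha$. Then use $\int u\varphi''=\varphi(0)-\varphi(1)+\varphi'(1)$ and $\varphi''\le L\,d(x,y)^2$.

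For (b), take $\omega=\min\{u,1-u\}+1/(4\kappa)$. Then $\int1/\omega=2\log(1+2\kappa)$, and by (2),
$$\int\omega\varphi''\le\varphi(0)+\varphi(1)-2\varphi(\tfrac12)+\tfrac S4d(x,y)^2\le2[\Delta(x)+\Delta(y)].\qquad\square$$

**Proof of Proposition 1.** As in [3], we control the distance to the snapshot by the step lengths. Put $g_t=\nabla f(x_t)$, $e_t=\nu_t-g_t$ and $\|v\|_H^2=\langle v,H_tv\rangle$. We have
$$-2\langle g_t,H_t\nu_t\rangle=\|e_t\|_H^2-\|g_t\|_H^2-\|\nu_t\|_H^2,\qquad\|H_t\nu_t\|^2\le\Gamma\|\nu_t\|_H^2.$$
Smoothness and $\eta\Gamma L\le\frac12$ therefore give, on every sample path,
$$f(x_{t+1})\le f(x_t)-\frac{\eta\gamma}2\|g_t\|^2-\frac{d(x_t,x_{t+1})^2}{4\eta\Gamma}+\frac{\eta\Gamma}2\|e_t\|^2. \tag{4}$$
The operator $H_t$ no longer appears, so its dependence on $I_t$ does not matter.

Set
$$\delta_t=\mathbb E\Delta(x_t),\qquad E=\frac{\eta\Gamma}2\sum_{t<m}\mathbb E\|e_t\|^2,\qquad Z=\delta_0-\delta_m+E.$$
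Summing (4) over the epoch and applying Cauchy–Schwarz to the step lengths gives
$$\sum_{t<m}\mathbb E\|g_t\|^2\le\frac{2Z}{\eta\gamma},\qquad\mathbb E\,d(x_0,x_t)^2\le4m\eta\Gamma Z=\frac{4TZ}L. \tag{5}$$
It follows that $\sum_{t<m}\mathbb E[\|g_t\|\,d(x_0,x_t)]\le\sqrt{8\chi}\,mZ$. Summing (4) from $t$ onward gives $\delta_0-\delta_t\le Z$.

Lemma 1(a) with $\alpha=1/(4T)$ now yields
$$E\le\frac{\eta\Gamma}{2b}\,L\log(1+4T)\,(2+\sqrt{8\chi})\,mZ\le\frac Z2.$$
Hence $\delta_0-\delta_m\ge Z/2$.

By (2) and (5),
$$Z\ge\eta\gamma S\sum_{t<m}\delta_t\ge\frac{T}{\chi\kappa}(\delta_0-Z).$$
Thus $Z\ge T\delta_0/(T+\chi\kappa)$, which proves the contraction. With the stated parameters, an epoch costs $O(\sqrt\chi N)$, and $O((1+\chi\kappa/m)\log(1/\epsilon))$ epochs suffice. $\square$

**Proof of Proposition 2.** We use the last-iterate argument of [14]. Append one unused step at $t=m$. Put $\ell=\log(1+2\kappa)$, $\delta_t=\mathbb E\Delta(x_t)$ and $\bar\delta=\max_{t\le m}\delta_t$.

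By (2) and Lemma 1(b), $\mathbb E\|\nu_t\|^2\le10L\ell\bar\delta$. Let $E=5\zeta\eta L\ell\bar\delta$. The choice of parameters gives $E(2+\log m)\le\bar\delta/5$. For any $u\in U$ determined before step $t$, inequality (1), convexity and nonexpansiveness of the projection give
$$\mathbb E[f(x_t)-f(u)]\le\frac{\mathbb E\,d(x_t,u)^2-\mathbb E\,d(x_{t+1},u)^2}{2\eta}+E. \tag{6}$$

Fix $n\le m$, and let $A_j$ be the average of $\delta_j,\dots,\delta_n$. Summing (6) over $j\le t\le n$ with $u=x_j$ gives $A_j\le\delta_j+E$. Since $(n-j)A_{j+1}=(n-j+1)A_j-\delta_j$, we get $A_{j+1}\le A_j+E/(n-j)$. Therefore
$$\delta_n\le A_0+E(1+\log m).$$

Using $A_0\le\delta_0+E$ for each $n$ shows that $\bar\delta\le\frac54\delta_0$. For $n=m$, summing (6) with $u=x^*$ gives $A_0\le\delta_0/(S\eta m)+E$. Hence $\delta_m\le\delta_0/4+\bar\delta/5\le\delta_0/2$. $\square$

### 6.2 Proof of Proposition 3

#### 6.2.1 Parameters

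We may assume that $m\le e^\lambda$, since otherwise the claim concerns only $j=0$. After rescaling the functions and the stepsize, we may also assume that $L=2\lambda^2$. Then $\eta\le\lambda^{-2}$.

Give $\lfloor N/2\rfloor$ indices the label $+1$, equally many the label $-1$, and any remaining index the label $0$. Let $\xi_t$ be the average label in $I_t$. Its variance $v$ lies in $[\frac2{3b},\frac1b]$. Define
$$\theta=\eta v,\qquad R=\lambda^3/\theta.$$
The definition of $\tau=\lambda^9$ gives $\min\{2\lambda^2\eta m,\kappa,\zeta\}\ge\lambda^4R/3$. For large $\lambda$ it follows that
$$\eta m\ge\lambda R,\qquad S\le1/R,\qquad\zeta\ge1+6R,\qquad\lambda^5\le R\le e^\lambda.$$

Let $D\ge1$ be a constant, to be fixed in Lemma 4. Until then, $c$ and $C$ do not depend on $D$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to\infty$ with $D$ fixed, uniformly in everything else. Set
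$$\sigma=\sqrt{D/\theta},\qquad w=\lambda\sqrt R,\qquad s=R^{-2},\qquad\beta=D^{1/4}s/\sqrt\theta.$$
Direct substitution gives
$$\sigma\ge\lambda,\qquad\sigma\lambda=o(w),\qquad\sigma w=o(R),\qquad s\le\beta=o(1/R).$$

From now on, $x,y,z$ are real coordinates, $x_+=\max\{x,0\}$, and the inner iterates are $P_t=(x_t,y_t,z_t)$.

#### 6.2.2 The manifold

Choose a smooth $K:\mathbb R\to[0,1]$ that is supported in $[0,R+1]$ and equals $1$ on $[s/8,R]$. Let $a$ solve $a''=Ka$ with $a=1$ on $(-\infty,0]$, and put $p=a'/a$. From $p'=K-p^2$ we obtain
$$0\le p(x)\le\min\{x_+,1\},\qquad p(x)\ge\tanh(x-s/8)\ \text{ on }[s/8,R],\qquad p(x)\le\frac1{x-R-1}\ \text{ for }x>R+1. \tag{7}$$
Also $a(1)^2\le\cosh^2(1)<3$ and $a(x)\ge ce^{\min\{x,R\}}$.

Fix an even smooth cutoff $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\mathcal M$ be $\mathbb R^3$ with the metric
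$$dx^2+h(x,y)^2dy^2+h(-x,z)^2dz^2,\qquad h(x,y)=1+\omega(y/w)\,(a(x)-1).$$
This metric is smooth, and it is complete because $h\ge1$. Write $\hat y,\hat z$ for the unit vectors along $\partial_y,\partial_z$.

Let $\Sigma$ be the surface with metric $dx^2+h(x,y)^2dy^2$. Since $h\ge\omega(y/w)a$, its curvature $-h_{xx}/h$ lies in $[-1,0]$, and $0\le h_x/h\le1$. The right half $\{x\ge0\}$ of $\mathcal M$ is one half of the product $\Sigma\times\mathbb R$. The isometry
$$\iota(x,y,z)=(-x,z,y)$$
exchanges it with the left half. Thus $\mathcal M$ is a Hadamard manifold with curvature in $[-1,0]$.

The Hessian of the coordinate $x$ is half the $x$-derivative of the metric. Hence $0\preceq\nabla^2x\preceq I$ on the right and $-I\preceq\nabla^2x\preceq0$ on the left.

The plane $x=0$ and all planes of constant $y$ or constant $z$ are totally geodesic. The two halves and the *slab* $\{|y|,|z|\le w\}$ are therefore convex. In the slab, the metric is $dx^2+a(x)^2dy^2+a(-x)^2dz^2$. Consider a geodesic there with first coordinate $X$ and velocity components $v_y,v_z$ along $\hat y,\hat z$. The geodesic equations read
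$$X''=p(X)v_y^2-p(-X)v_z^2,\qquad a(X)v_y=\text{const},\qquad a(-X)v_z=\text{const}. \tag{8}$$

#### 6.2.3 The summands

Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[1,\infty)$ and $\psi''\le2$. Let $r$ be the distance to the origin, and define
$$A_\pm=\sigma^2\psi\Big(\frac{\sigma(\pm y-2w)-x}{\sigma^2}\Big),\qquad B_\pm=A_\pm\circ\iota,$$
$$f_\pm=\frac{r^2}{2R}+\log\cosh x+A_\pm+B_\pm\pm\beta x\,\omega(x).$$
Put $f=(f_++f_-)/2$ and $q=(f_+-f_-)/2$. An index with label $\pm1$ receives the summand $f_\pm$, and an index with label $0$ receives $f$. The average of the summands is $f$.

**Lemma 2.** *On all of $\mathcal M$, $0\preceq\nabla^2f_\pm\preceq15I$ and $\nabla^2f\succeq I/R$.*

*Proof.* On the right half, $r^2=\rho^2+z^2$, where $\rho$ is the distance to the origin in $\Sigma$. The Hessian of $\rho^2/2$ has eigenvalues $1$ and some $\mu\ge1$.

For $\rho\le2R$, Hessian comparison gives $\mu\le1+2R$. Outside this ball $\Sigma$ is flat, so along rays $\mu'=\mu(1-\mu)/\rho\le0$. By symmetry, the Hessian of $r^2/(2R)$ lies between $I/R$ and $3I$ everywhere.

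The Hessian of $\log\cosh x$ is $\operatorname{sech}^2(x)\,dx^2+\tanh(x)\nabla^2x$. It lies between $0$ and $I$.

On the left half, $u=\sigma(\pm y-2w)-x$ satisfies $\|\nabla u\|^2=\sigma^2+1$ and $0\preceq\nabla^2u\preceq I$. On the right half, $A_\pm$ vanishes unless $\pm y>2w$, where the metric is Euclidean and $u$ is affine. So $0\preceq\nabla^2A_\pm\preceq5I$, and likewise for $B_\pm$.

The last term of $f_\pm$ has Hessian of norm at most $C\beta=o(1/R)$, and it cancels in $f$. $\square$

We have $f\ge0$, with equality at the origin. Take $U$ to be the closed ball of radius $3R$ about the origin, and start at $(-R,0,0)$, where $f\le\frac52R$. This problem belongs to $\mathcal C(N,\kappa,\zeta)$.

The following facts hold in the slab for $|x|\le2R$, where $r\le3R$.

**(F1)** $A_\pm=0$ for $x\ge-\sigma w$, and $B_\pm=0$ for $x\le\sigma w$.

**(F2)** $\tanh|x|\le\operatorname{sgn}(x)\,\partial_xf\le C\min\{|x|,1\}$. Indeed, the $x$-lines are geodesics. Along them, each term of $f$ is convex, has zero derivative at $x=0$, and has bounded first and second derivatives.

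**(F3)** On the left, $\partial_yf=\mu y$ for some $\mu\in[1/R,3]$ depending on the point, by the mean value theorem applied to $\psi'$. Also $|\langle\nabla f,\hat z\rangle|\le(|x|+w)/R$.

**(F4)** On the left, $|\partial_xq|\le\frac12$, $|\partial_yq|\le\sigma$ and $\partial_zq=0$.

The mirror images of (F3) and (F4) hold on the right.

#### 6.2.4 The transported gradient

Call a snapshot $P_0$ *good* if
$$-2R\le x_0\le-R/2,\qquad|y_0|\le w/4,\qquad|z_0|\le w/2.$$
Fix a good snapshot. The arguments of $\psi$ in both $A_+$ and $A_-$ exceed $1$ there, because $R/2-3\sigma w>\sigma^2$. Hence $\nabla q(P_0)=\sigma\partial_y$, and
$$\nu_t=\nabla f(P_t)+\xi_tG(P_t),\qquad G=\nabla q-W,\qquad W(P)=\Pi_{P_0}^P(\sigma\partial_y).$$
Let $G_x,G_y,G_z$ be the orthonormal components of $G$. Call a point $P=(x,y,z)$ *regular* if
$$|x|\le2R,\qquad|y|,|z|\le\tfrac34w,\qquad|z-z_0|\le\tfrac16(1+x_+).$$

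**Lemma 3.** *At a regular point, $W=\sigma(\sin\phi\,\partial_x+\cos\phi\,\hat y)$ with $|\phi|\le C(w/R)\min\{x_+,1\}$.*

*Proof.* On the left half $\partial_y$ is parallel, so $\phi=0$ there.

Let $x>0$. The unit-speed geodesic from $P_0$ to $P$ stays in the slab and crosses $x=0$ once, with velocity $(u_x,u_y,u_z)$ and $u_x>0$. By (8), its $y$- and $z$-coordinates are monotone.

Its left part has length at least $R/2$, and there $\dot y=u_y$. So $|u_y|\le2w/R$. The part with $X\ge-1$ has length at least $1+x$, and there $|\dot z|\ge|u_z|/3$. Regularity then gives $|u_z|\le\frac12$.

On the right, $W$ is transported in the factor $\Sigma$ and keeps a constant angle with the projected geodesic. Let $\phi_0$ and $\phi_1$ be the angles of that geodesic with $\partial_x$ at the crossing and at $P$. Both lie in $(-\pi/2,\pi/2)$, because $X''\ge0$ on the right. By (8),
$$\sin\phi_0=\frac{u_y}{\sqrt{1-u_z^2}},\qquad\sin\phi_1=\frac{\sin\phi_0}{a(x)}.$$
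The claim follows with $\phi=\phi_0-\phi_1$, since $1-1/a(x)\le\min\{x,1\}$. $\square$

Put $\varrho(x)=s+\min\{|x|,1\}$. Recall that $\sigma w=o(R)$, $s\le\beta$ and $\theta\beta^2=\sqrt D s^2$. Lemma 3, (F1) and (F4) then give, at regular points,
$$|G_x|\le\tfrac23,\qquad\theta G_x^2\le C\sqrt D\,\varrho^2,\qquad\theta G_x^2\ge\tfrac12\sqrt D\,s^2\ \text{ if }|x|\le s. \tag{9}$$

#### 6.2.5 One step

Put $Z_t=\xi_t/\sqrt v$, so that $\eta\xi_t=\sqrt{\eta\theta}\,Z_t$. Hoeffding's inequality gives $\mathbb P(|Z_t|>u)\le2e^{-u^2/3}$.

We condition on the event that $|Z_t|\le3\sqrt\lambda$ for all $t<m$, which fails with probability at most $2me^{-3\lambda}$. The $Z_t$ remain independent, symmetric and uniformly sub-Gaussian. They satisfy $\frac12\le\mathbb EZ_t^2\le1$ and $\sqrt\eta\,|Z_t|=o(1)$. Write $\mathbb E_t$ for expectation given the past.

We measure progress to the right by
$$\Phi(x)=x+\operatorname{arsinh}\frac{x-s}{s}.$$

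**Lemma 4.** *If $D$ is a large enough absolute constant and $\lambda$ is large, the following hold whenever $P_t$ is regular:*

- *$|x_{t+1}-x_t|=o(1)$ and $|\Phi(x_{t+1})-\Phi(x_t)|=O(\sqrt\eta\,(1+|Z_t|))$;*
- *if $x_t\le R-1$, then $\mathbb E_t\Phi(x_{t+1})\ge\Phi(x_t)+c\eta$.*

*Proof.* Write $Z=Z_t$, $\varrho=\varrho(x_t)$ and $\delta=x_{t+1}-x_t$. Let $X(u)$, for $0\le u\le1$, be the first coordinate along the step.

*Size of the step.* If $|x_t|\le3$, then by (F1) the step has length at most $C(\eta+\sqrt{\eta D}\,|Z|)=o(1)$. If $|x_t|>3$, the same bound holds for its projection onto the surface factor, by (F2)–(F4). The step then stays in its half, where the flat coordinate moves independently. In both cases (8) applies. By (7), (9) and (F2),
$$|X'(0)|=O(\sqrt\eta\,(1+|Z|))\varrho,\qquad|X''|\le C(\eta^2+\eta DZ^2)(\varrho+|X-x_t|).$$
Consequently
$$\sup_u|X(u)-x_t|=O(\sqrt\eta\,(1+|Z|))\varrho=o(\varrho). \tag{10}$$

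*Moments.* We have
$$\delta=-\eta\,\partial_xf-\sqrt{\eta\theta}\,ZG_x+\int_0^1(1-u)X''\,du.$$
The negative term of $X''$ in (8) can be nonzero only if $x_t<1$. In that case $G_z=0$ and $v_z=O(\eta)$, so this term is $O(\eta^2\varrho)$.

If $s/2\le x_t\le R-1$, then (7) and (10) give $p(X)\ge c\varrho$ throughout the step. Also
$$v_y(0)=-\eta\langle\nabla f,\hat y\rangle+\sqrt{\eta D}\,Z\cos\phi,\qquad v_y(u)=(1+o(1))v_y(0),$$
so $\mathbb E_tv_y(u)^2\ge c\eta D$. For all $x_t\le R-1$ we therefore have
$$\mathbb E_t\delta\ge-\eta\,\partial_xf+c\eta D\varrho\,\mathbf 1_{\{x_t\ge s/2\}}-o(\eta\varrho).$$
Since $\delta=-\sqrt{\eta\theta}\,ZG_x+O(\eta(1+Z^2))\varrho$, we also have
$$\mathbb E_t\delta^2=\eta\theta G_x^2\,\mathbb EZ^2+o(\eta\varrho^2),\qquad\mathbb E_t|\delta|^3=o(\eta\varrho^3).$$

*Drift.* From $\Phi'=1+((x-s)^2+s^2)^{-1/2}$ we get
$$c/\varrho\le\Phi'\le C/\varrho,\qquad|\Phi''|\le C/\varrho^2,\qquad|\Phi'''|\le C/\varrho^3.$$
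Together with (10), this proves the first assertion. Moreover, $\Phi''\ge0$ for $x\le s$, and $\Phi''\ge c/s^2$ for $|x|\le s/2$.

Taylor's theorem, (F2) and (9) now give
$$\frac{\mathbb E_t\Phi(x_{t+1})-\Phi(x_t)}\eta\ \ge\ -o(1)+\begin{cases}c,&x_t\le-s/2,\\ c\sqrt D-C,&|x_t|<s/2,\\ cD-C\sqrt D-C,&s/2\le x_t\le R-1.\end{cases}$$
In the three cases, the gain comes from the gradient, from the noise in $x$, and from curvature, respectively. Fix $D$ so that the last two expressions exceed $1$. $\square$

From here on, $D$ is an absolute constant.

#### 6.2.6 One epoch

**Lemma 5.** *Starting from a good snapshot, with probability at least $1-8m^2e^{-3\lambda}$, all of $P_0,\dots,P_m$ are regular and $\iota(P_m)$ is good.*

*Proof.* Let $t^*$ be the first time that $P_t$ is not regular, or $m$ if there is no such time. Consider three martingales, stopped at $t^*$, with increments
$$\Phi(x_{t+1})-\mathbb E_t\Phi(x_{t+1}),\qquad-\eta\xi_tG_y\mathbf 1_{\{x_t\le-1\}},\qquad-\eta\xi_tG_z\mathbf 1_{\{x_t\ge1\}}.$$
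Each increment is centered and at most $C\sqrt\eta\,(1+|Z_t|)$ in absolute value. It is therefore conditionally sub-Gaussian with variance proxy $C\eta$. By Azuma's inequality and a union bound, except with probability $6m^2e^{-3\lambda}$, each of these martingales $M$ satisfies
$$|M_t-M_j|\le C\sqrt{\lambda\eta(t-j)}\qquad(0\le j\le t\le m). \tag{11}$$
We assume (11) and show that $P_t$ is regular for every $t\le t^*$, which forces $t^*=m$.

*Progress in $x$.* We claim that
$$x_t\ge\min\{x_j+c\eta(t-j),\,R\}-C\lambda\qquad(j\le t\le t^*). \tag{12}$$
Suppose first that $x_j,\dots,x_{t-1}\le R-1$. Lemma 4 and (11) give $\Phi(x_t)-\Phi(x_j)\ge c\eta(t-j)-C\lambda$. Since $|\Phi(x)-x|\le C\log R\le C\lambda$ for $|x|\le3R$, the claim follows. Otherwise, apply the same argument starting just after the last visit to $\{x>R-1\}$ before time $t$, when $x\ge R-2$.

Inequality (12) has two consequences:

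- At most $C\lambda/\eta$ iterates have $x_t$ in any given unit interval below $R/2+1$.
- We have $x_t\ge R/2$ for all $t\ge t_1:=\lceil CR/\eta\rceil$. Note that $t_1\le m/2$.

*The bound on $|x|$.* If $|x_t|\ge3R/2$, then (F2), (9) and $|\xi_t|\le1$ give $\operatorname{sgn}(x_t)X'(0)\le-\eta/4$. By (7), $|X''|\le C\eta\lambda/R=o(\eta)$. So $|x_t|$ decreases at such a step. Every step changes $x$ by $o(1)$, so $|x_t|\le2R$ throughout.

*A summation bound.* If $Y_{t+1}=(1-k_t)Y_t+u_t$ with $k_t\in[0,1]$, then summation by parts gives
$$|Y_t|\le|Y_j|\prod_{j\le i<t}(1-k_i)+\max_{j\le i<t}|u_i+\dots+u_{t-1}|. \tag{13}$$

*The bound on $|y|$.* By (F3), a step with $x_t\le-1$ has the form
$$y_{t+1}=(1-\eta\mu_t)y_t-\eta\xi_tG_y.$$
All these steps occur before $t_1$. By (11), their noise sums over any interval to $O(\sqrt{\lambda R})=o(w)$.

By (8), any other step changes $y$ by at most $C\eta\sigma/a(x_t)$. Counting visits to unit intervals, these changes total at most $C\sigma(\lambda+\eta me^{-R/2})=o(w)$. Thus (13) gives $|y_t|\le w/4+o(w)$.

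*The bound on $|z|$.* A step with $x_t<1$ has $G_z=0$. It changes $z$ by at most
$$\frac{C\eta(|x_t|+w)}{R\,a(-x_t)}.$$
Counting visits again, these changes total at most $C\lambda w/R=o(1)$.

A step with $x_t\ge1$ has the form $z_{t+1}=(1-\eta\mu_t)z_t-\eta\xi_tG_z$, with $\mu_t\in[1/R,3]$. By (11) and (13), $|z_t|\le w/2+o(w)$ for $t\le t_1$. After $t_1$, every step has this form. Apply (13) on consecutive windows of $\lceil R/\eta\rceil$ steps and sum the resulting geometric series. This gives
$$|z_t|\le e^{-\eta(t-t_1)/R}|z_{t_1}|+o(w)\qquad(t\ge t_1). \tag{14}$$

*The bound on $|z-z_0|$.* If $x_t\ge12w$, then $|z_t-z_0|\le2w\le x_t/6$.

If $x_t<12w$, then (12) gives $x_j\le13w\le\sigma w$ for all $j\le t$. By (F1), each earlier step with $x_j\ge1$ is simply $z_{j+1}=(1-\eta/R)z_j$. By (12), there are at most $C((x_t)_++\lambda)/\eta$ such steps. Adding the steps with $x_j<1$, we get
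$$|z_t-z_0|\le C\frac wR\big((x_t)_++\lambda\big)=o(1)\,\big(1+(x_t)_+\big).$$

This proves that all iterates are regular. At the end of the epoch, $R/2\le x_m\le2R$ and $|y_m|\le w/2$. Since $\eta(m-t_1)\ge\lambda R/2$, inequality (14) gives $|z_m|\le w/4$. Hence $\iota(P_m)$ is good. Adding the failure probability of the conditioning in §6.2.5 completes the proof. $\square$

**Completion of the proof of Proposition 3.** Composing the summands with $\iota$ changes only the sign of $\beta$, and the argument used only $|\beta|$. So Lemma 5 also holds with left and right exchanged.

The starting point is good. Take a union bound over at most $e^\lambda/m$ epochs, and recall that $m\le e^\lambda$. With probability at least $1-8e^{-\lambda}$, the snapshots alternate between good points and their mirror images. At each of them,
$$f\ge\log\cosh(R/2)>R/4,$$
whereas the initial value is at most $\frac52R$. Regular points lie in $U$, so on this event the projection never acts. $\square$

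### 6.3 Proof of Proposition 4

For the upper bound, use Proposition 2 if $\zeta\le\sqrt N$ and Proposition 1 otherwise. Run until the expected gap is at most $\epsilon\Delta(x^0)/4$, and apply Markov's inequality.

For the lower bound, normalize $L=1$, and suppose that $(\eta,b,m,J)$ succeeds on the whole class. Then $J\ge1$, so the cost is at least $N$.

Consider the real line with $U=[-1,1]$ and $x^0=1$. The problem $f_i=x^2/2$ forces $\eta<2$. The problem $f_i=x^2/(2\kappa)$ forces $(1-\eta/\kappa)^{2mJ}\le\epsilon$, and so
$$\mathcal T:=\eta mJ\ge\frac\kappa4\log\frac1\epsilon\ge\frac\kappa2.$$
In terms of $\mathcal T$, the cost is
$$J(N+2bm)=\mathcal T\Big(\frac N{\eta m}+\frac{2b}\eta\Big).$$

Put $\Lambda=C\log^9(\kappa N)$ with $C$ large. If $\tau\ge\Lambda$, Proposition 3 forces $Jm>\exp(\Lambda^{1/9})\ge(\kappa N)^2$. If $\tau<\Lambda$, one of three cases holds.

1. If $\eta^2m/b<\Lambda$, the inequality of arithmetic and geometric means shows that the cost is at least $\mathcal T\sqrt{N/\Lambda}$.
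2. If $\eta\zeta/b<\Lambda$, the cost is at least $\mathcal T\zeta/\Lambda$.
3. If $\eta\kappa/b<\Lambda$, the cost is at least $\max\{N,\mathcal T\kappa/\Lambda\}\ge\kappa\sqrt{N/(2\Lambda)}$.

Each alternative gives the stated lower bound.

Finally, suppose that $N\le\kappa^2$ and $\epsilon\ge e^{-\kappa}$. Case 3 then gives $\mathcal T\sqrt N/\Lambda$, and $(\kappa N)^2\ge\kappa\sqrt N\log(1/\epsilon)$. So every alternative retains the factor $\log(1/\epsilon)$. $\square$
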